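# The Exact Consistency–Robustness Frontier of Online State Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online state exploration, an algorithm moves through a $d$-dimensional space until it dominates a hidden target. It pays for distance and, with a penalty factor $\gamma$, for wrong guesses. Given a predicted target, the algorithm of Im, Moseley, Xu and Zhang has consistency within a factor $1+\epsilon$ of the best possible, with robustness of order $\epsilon^{-2d}$. We determine the optimal trade-off exactly, for every $d$ and $\gamma$, for both deterministic and randomized algorithms. In particular, the optimal robustness is $\Theta((1+\gamma)d/\epsilon)$ for small $\epsilon$. We also determine the optimal competitive ratios without predictions and, to first order, the optimal three-way trade-off between consistency, robustness and sensitivity to the prediction error.

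**Keywords:** Online Search · Learning-augmented Algorithms · Pareto Optimality · Competitive Ratio

## 1 Introduction

A learning-augmented online algorithm receives a prediction of unknown quality [11,12]. It is *$C$-consistent* if its competitive ratio is at most $C$ when the prediction is correct, and *$R$-robust* if its ratio is at most $R$ for every prediction. The least achievable $C$, as a function of $R$, is the *Pareto frontier* of the problem.

Im, Moseley, Xu and Zhang [8] introduced online state exploration (OSEP) as a common model for problems that are solved by guessing and doubling. Write
$$w=(1+\gamma)d,\qquad \psi=w-\gamma .$$
They show that bounded robustness forces $C\ge\psi$. Their main result [8, Theorem 3] is a deterministic algorithm with consistency $\psi(1+\epsilon)$ and robustness
$$\psi(1+\epsilon)\Big(1+\frac{1+2/\epsilon}{d-\gamma/(\gamma+1)}\Big)^{2d}. \tag{1}$$
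For fixed $d$ and $\gamma$, the coefficient of the prediction error in their cost bound has order $\epsilon^{-(2d+1)}$. In online bidding, by contrast, robustness $O(1/\epsilon)$ suffices [1,3]. This raises the following question.

> *What is the true price of following a prediction in $d$ dimensions?*

We answer it with matching upper and lower bounds.

### 1.1 The Online State Exploration Problem

We use the model of [8]. States are points of $\mathbb R^d_{\ge0}$, ordered coordinatewise by $\succeq$. The algorithm starts at $\mathbf 0$ and stops on reaching a state that dominates a hidden target $\mathbf t$. It receives no other feedback. A move from $\mathbf u$ to $\mathbf v$ costs $\mathsf D(\mathbf u,\mathbf v)+\mathsf P(\mathbf u)$, where $\mathsf D$ and $\mathsf P$ are known nonnegative functions with the following properties.

- (Identity) $\mathsf D(\mathbf u,\mathbf u)=0$.
- (Monotonicity) If $\mathbf u\succeq\mathbf v$, then $\mathsf D(\mathbf 0,\mathbf u)\ge \mathsf D(\mathbf 0,\mathbf v)$.
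- (Submodularity) If $\mathbf u\succeq\mathbf v$ and $z\ge0$, then $\mathsf D(\mathbf u,\mathbf u+z\mathbf e_i)\le \mathsf D(\mathbf v,\mathbf v+z\mathbf e_i)$.
- (Penalty) $\mathsf P(\mathbf u)\le\gamma\|\tilde{\mathbf u}\|_\infty$, where $\tilde u_i=\mathsf D(\mathbf 0,u_i\mathbf e_i)$.

We call $\tilde u_i$ the *level* of coordinate $i$. The optimum is $\mathrm{OPT}=\mathsf D(\mathbf 0,\mathbf t)\ge1$. As in [8, Algorithm 1], we assume that the largest $z$ with $\mathsf D(\mathbf 0,z\mathbf e_i)\le x$ exists for each budget $x$. Distances from the origin are finite. Other distances may be infinite, as in the lower bound of [8].

The algorithm is given a predicted target $\mathbf t'$, whose error is $\eta=\|\tilde{\mathbf t}-\tilde{\mathbf t}'\|_\infty$. We say that it has the *guarantee $(C,R,L)$*, where $L\ge 0$, if for all $\mathbf t$ and $\mathbf t'$
$$\mathbb E[\mathrm{ALG}]\le\min\{R\cdot\mathrm{OPT},\ C\cdot\mathrm{OPT}+L\eta\}.$$
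The case $L=\infty$ just means $C$-consistent and $R$-robust. As in [8], the general problem asks for guarantees that hold on all instances with the given $d$ and $\gamma$.

### 1.2 Related Problems and Earlier Results

**Online Bidding.** The optimal ratios without predictions are $4$ (deterministic) and $e$ (randomized) [5]. The deterministic frontier is due to Angelopoulos et al. [3]. The randomized frontier was found by Lee et al. [9] and, independently, by Degryse et al. [6], whose bounds match for $R\ge2/\ln2$. These are the closest exact results to ours. They coincide with the case $d=1$, $\gamma=0$ of our formulas, for which we claim no novelty.

We build on two ideas from [6,9]. The first is to represent a randomized strategy by a monotone function sampled with a random shift. The second is the shape of the optimal function: it is tight for robustness before the prediction, then flat, then exponential.

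**Contract Scheduling and Ray Search.** For $\gamma=0$, our deterministic ratio without predictions equals the optimal acceleration ratio for $d$ problems [10,14]. Sorting the lengths of a strategy and comparing with geometric growth are classical tools in that literature and in search theory [7,10]. Searching many rays with a prediction is studied in [2]. There only one ray has to reach the target, whereas here all $d$ coordinates must.

**Smoothness.** Trade-offs that involve sensitivity to the prediction error are studied, for other problems, by Benomar and Perchet [4].

### 1.3 Our Contributions

**Table 1.** Results for general OSEP. The displayed upper bounds are deterministic. The constant $\kappa\in[w\psi/4,\,w\psi]$ is defined in Sect. 2.4.

| | Im et al. [8] | This paper |
|---|---|---|
| Pareto frontier | between $C\ge\psi$ and (1) | exact, deterministic and randomized (Theorem 3) |
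| Robustness at $C=\psi(1+\epsilon)$ | order $\epsilon^{-2d}$ | $\kappa/(\psi\epsilon)+O(w)$, optimal (Corollary 1) |
| Error coefficient at $C=\psi(1+\epsilon)$ | order $\epsilon^{-(2d+1)}$ | $w(10+2/\epsilon)$, optimal order as $\epsilon\to0$ (Corollary 1) |
| Ratio without predictions | $ew+e$ | exact, deterministic and randomized (Theorem 2) |

The proofs have two main steps. First, we show that OSEP is equivalent, with no loss in any ratio, to an extremal problem for a function of one variable (Theorem 1). A single instance is hardest for all algorithms. Second, we solve the extremal problem with a monotone potential. The same potential handles every dimension, every penalty factor and both kinds of algorithm.

## 2 Algorithms and Analysis

Sect. 2.1 sets up the framework and proves that it is lossless. Sect. 2.2 treats the problem without predictions. Sect. 2.3 proves the main theorem, and Sect. 2.4 adds the prediction error.

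We treat deterministic algorithms ($h=1$) and randomized algorithms ($h=0$) together, using the following notation.

| | grid $\mathbb G$ | $\bar s$ | $\nabla F(s)$ | $\lambda(\beta)$ |
|---|---|---|---|---|
| $h=1$ | $\mathbb Z$ | $\lceil s\rceil$ | $F(s)-F(s-1)$ | $1-e^{-\beta}$ |
| $h=0$ | $\mathbb R$ | $s$ | $F'(s)$ | $\beta$ |

When $h=0$, we apply $\nabla$ only to locally Lipschitz functions, and identities involving it hold almost everywhere. In both cases
$$\nabla\big(e^{-\beta s}F(s)\big)=e^{-\beta(s-h)}\big(\nabla F(s)-\lambda(\beta)F(s)\big). \tag{2}$$
Sums over $j$ range over $\{d-1,d\}$, with weights $\mu_d=1$ and $\mu_{d-1}=\gamma$. Thus $\sum_j\mu_j=1+\gamma$ and $\sum_j\mu_jj=\psi$. We put $M(\beta)=\sum_j\mu_je^{\beta j}$.

### 2.1 Algorithmic Intuition and Framework

**Algorithmic Intuition.** Suppose that nondecreasing budgets are assigned to the coordinates in cyclic order, as in [8]. Once the budgets reach the target level, at most $d$ moves remain. Every budget is paid once as distance, and every budget except the last is paid $\gamma$ more times as penalty. This leads to the function $K$ below.

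**Definition 1.** A *profile* is a nondecreasing left-continuous function $B:\mathbb R\to[0,\infty)$ with $B(s)=B(\bar s)$ that is integrable at $-\infty$. Put
$$F(s)=\int_{-\infty}^sB(v)\,dv,\qquad K(s)=F(s+d)+\gamma F(s+d-1),$$
so that $B=\nabla F$ on $\mathbb G$. The profile is *$(C,R,L)$-feasible* if:

- **(P1)** $K(0)\le C$, and $B(s)\ge1$ for $s>0$.
- **(P2)** $K(s)\le RB(s)$ for all $s\in\mathbb G$.
- **(P3)** $K(s)\le CB(s)+L(B(s)-1)$ for all positive $s\in\mathbb G$.

Condition (P3) is dropped when $L=\infty$.

> **Algorithm 1.** Exploration with a profile $B$
>
> 1. Set $N=\max\{1,\|\tilde{\mathbf t}'\|_\infty\}$.
> 2. If $h=1$, set $U=0$. If $h=0$, draw $U$ uniformly from $[0,1)$.
> 3. Let $k$ be the least integer with $NB(k+U)\ge1$.
> 4. Until the target is dominated: let $i=1+(k\bmod d)$, raise coordinate $i$ to the largest $z$ with $\mathsf D(\mathbf 0,z\mathbf e_i)\le NB(k+U)$, and increase $k$ by one.

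**The Hard Instance $\mathcal H$.** Let $\varphi(z)=\ln(1+z)$. Define
$$\mathsf D(\mathbf 0,\mathbf u)=\max_i\varphi(u_i),\qquad \mathsf D(\mathbf u,\mathbf u+z\mathbf e_i)=\varphi(z)\ \ (z\ge0),\qquad \mathsf P(\mathbf u)=\gamma\max_i\varphi(u_i),$$
and let all other distances be infinite. The four properties of Sect. 1.1 clearly hold. Since $\varphi$ is subadditive, moving directly to the target is optimal.

**Theorem 1.** *Fix $h\in\{0,1\}$.*

*(a) If $B$ is $(C,R,L)$-feasible and $L\ge C$, then Algorithm 1 has the guarantee $(C,R,L)$ on every instance.*

*(b) If some algorithm (deterministic if $h=1$) has the guarantee $(C,R,L)$ on $\mathcal H$, then a $(C,R,L)$-feasible profile exists.*

*Proof of (a).* Let $T=\max\{1,\|\tilde{\mathbf t}\|_\infty\}$. Then $T\le\mathrm{OPT}$ and $|T-N|\le\eta$. Put $\sigma=\sup\{s:B(s)<T/N\}$. This is finite, because $B$ tends to $0$ at $-\infty$ and, by (P1) and (P2), to $\infty$ at $+\infty$. Also $\sigma\in\mathbb G$, and $B(\sigma)\le T/N$ by left continuity.

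The $d$ positions $k+U$ in $(\sigma,\sigma+d]$ have budgets at least $T$ and belong to distinct coordinates. So no position beyond $\sigma+d$ is used.

By submodularity and monotonicity, the distance cost of a move is at most its budget. Its penalty is at most $\gamma$ times the preceding budget. Hence
$$\mathbb E[\mathrm{ALG}]\le N\sum_j\mu_j\,\mathbb E\sum_{k:\,k+U\le\sigma+j}B(k+U)=NK(\sigma).$$
By (P2) this is at most $RT$. If $\sigma\le0$, which holds in particular when $\mathbf t=\mathbf t'$, it is at most $CN\le CT+C\eta$. If $\sigma>0$ and $L<\infty$, then (P3) bounds it by $CT+L(T-N)$. ∎

*Proof of (b).* Let $\mathbf t(T)=(e^T-1,\dots,e^T-1)$, whose optimum is $T$. Fix $N\ge4$ and give the algorithm the prediction $\mathbf t(N)$. Let $A(T)$ be its expected cost on the target $\mathbf t(T)$. Put $\ell=\sqrt N$ and $\rho=1-(\ln4)/\ell$.

*Step 1: normalizing the path.* The algorithm follows a random path that does not depend on the target. Almost surely this path dominates every $\mathbf t(T)$ after finitely many moves and at finite cost. Delete moves that do not change the state. Then every move after the first increases exactly one coordinate.

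Let $X$ be the cost of the first move. We have $\mathbb EX\le A(1)\le R$. Replace this move by at most $d$ single-coordinate moves, of total cost at most $wX$. The new path has expected cost at most $A(T)+wR$ on $\mathbf t(T)$.

*Step 2: extracting budgets.* On each coordinate, mark the first move that brings its level to at least $\ell$. After that, mark a move whenever it brings the coordinate's value to at least twice its value after the previous marked move. Give a marked move that ends at value $z$ the *label* $x=\varphi(2z)>\ell$.

Since its previous marked move, or since the start, this coordinate has grown by at least $z/2$. By subadditivity, the distance paid for this growth is at least
$$\varphi(z/2)\ge x-\ln4\ge\rho x.$$
The move that follows the marked move pays a penalty of at least $\gamma\varphi(z)\ge\gamma\rho x$. No payment is counted for two different marked moves.

Let $n(T)$ be the number of labels below $T$ on the whole path. Because marked values double, $n(T)$ is bounded by a constant depending only on $T$ and $d$. Let $S(k)$ be the sum of the $k$ smallest labels.

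Suppose that the path has just dominated $\mathbf t(T)$, where $T\ge\ell$. Each coordinate is below twice its last marked value, so its last label exceeds $T$. Labels increase along each coordinate. Hence all marked moves with labels below $T$ have been made, and at least $d$ others. All but at most one of these moves have been followed by another move. Therefore
$$\rho\sum_j\mu_j\,\mathbb E\,S(n(T)+j)\le A(T)+wR\qquad(T\ge\ell). \tag{3}$$

*Step 3: averaging.* The function $\nu(y)=\mathbb E\,n(y)$ is nondecreasing and tends to infinity. Define
$$\hat F(s)=\sup_{y\ge0}\Big(ys-\int_0^y\nu(z)\,dz\Big).$$
This function is finite, nonnegative, nondecreasing and convex. Let $b$ be its left derivative. At $s=\nu(T)$ the supremum is attained at $y=T$, so $T$ is a subgradient of $\hat F$ there. If the algorithm is deterministic, then $\nu$ is integer-valued and $\hat F$ is linear between consecutive integers.

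For all $y\ge0$ and all integers $k\ge0$,
$$S(k)\ge yk-\sum_{\text{labels }x}(y-x)^+=yk-\int_0^yn(z)\,dz .$$
Taking expectations and then the supremum over $y$ gives $\mathbb E\,S(n(T)+j)\ge\hat F(\nu(T)+j)$. If $T>b(s)$, the subgradient property gives $\nu(T)\ge s$. So (3) yields
$$\rho\sum_j\mu_j\hat F(s+j)\le A(T)+wR \tag{4}$$
whenever $T\ge\ell$ and either $s=\nu(T)$ or $T>b(s)$.

*Step 4: letting the prediction grow.* Put $F_N(s)=\hat F(s+\nu(N))/N$. Let $B_N$ be its left derivative and $K_N(s)=\sum_j\mu_jF_N(s+j)$. Then $B_N\ge1$ on $(0,\infty)$.

Apply (4) first with $T=N$, and then at the point $s+\nu(N)$ with $T\downarrow\max\{NB_N(s),\ell\}$. With $\delta_N=R(\ell+w)/N$, we obtain
$$\rho K_N(0)\le C+\delta_N,\qquad \rho K_N(s)\le RB_N(s)+\delta_N,$$
and, for $s>0$ and $L<\infty$,
$$\rho K_N(s)\le CB_N(s)+L(B_N(s)-1)+\delta_N .$$

The first inequality bounds $F_N(1)$ uniformly in $N$. We have $F_N(s+1)\le K_N(s)$ and $B_N(s)\le2F_N(s+\frac12)$. So the second inequality extends a uniform bound at $s+\frac12$ to one at $s+1$. Thus the $F_N$ are pointwise bounded.

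A pointwise bounded sequence of finite convex functions on $\mathbb R$ has a subsequence converging locally uniformly to a convex function [13, Theorem 10.9]. Let $F$ be such a limit as $N\to\infty$, and let $B$ be its left derivative. Comparing with difference quotients shows that $B_N(s)\to B(s)$ wherever $F$ is differentiable.

Since $\rho\to1$ and $\delta_N\to0$, the inequalities (P1)–(P3) hold in the limit at these points, and hence everywhere by left continuity. As $F$ is nonnegative, $B(s)\to0$ when $s\to-\infty$. Then $F\le K\le RB$ gives $F(-\infty)=0$, so $F(s)=\int_{-\infty}^sB$. For a deterministic algorithm, $F$ is linear between consecutive integers. Hence $B$ is a feasible profile. ∎

### 2.2 Warm-Up: The Optimal Worst-Case Ratio

Let $R^*_h=\min_{\beta>0}M(\beta)/\lambda(\beta)$. Explicitly,
$$R_1^*=\min_{a>1}\frac{a^d(a+\gamma)}{a-1},\qquad R_0^*=\min_{\beta>0}\frac{e^{\beta d}+\gamma e^{\beta(d-1)}}{\beta}.$$
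For $R\ge R_h^*$, let $\alpha$ be the **smallest** positive solution of
$$M(\alpha)=R\lambda(\alpha). \tag{5}$$

**Theorem 2.** *The optimal competitive ratio of OSEP is $R_1^*$ for deterministic algorithms and $R_0^*$ for randomized algorithms. No algorithm of the same kind that uses predictions has smaller robustness.*

The deterministic upper bound is [8, Lemma 2]. The lower bounds follow from the next lemma, which we also need for the main theorem.

**Lemma 1.** *If a profile satisfies (P1) and (P2), then $R\ge R^*_h$ and $e^{-\alpha s}F(s)$ is nondecreasing on $\mathbb G$.*

*Proof.* Consider the set of $\beta\ge0$ for which $e^{-\beta s}F(s)$ is nondecreasing on $\mathbb G$. It is a closed interval containing $0$, and it is bounded because $F(1)>0$. Let $\beta$ be its maximum. Then $RB\ge K\ge M(\beta)F$ on $\mathbb G$.

If $M(\beta)>R\lambda(\beta)$, then $B\ge\lambda(\beta')F$ for some $\beta'>\beta$. By (2), this contradicts maximality. So $M(\beta)\le R\lambda(\beta)$. Since $M(0)>0=\lambda(0)$, it follows that $R\ge R_h^*$ and $\beta\ge\alpha$. ∎

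*Proof of Theorem 2.* The lower bounds follow from Theorem 1(b) and Lemma 1. For the upper bounds, take $R=R_h^*$ and $B(s)=e^{\alpha\bar s}$. On $\mathbb G$ we have $F=B/\lambda(\alpha)$ and $K=RB$, so $B$ is $(R,R,\infty)$-feasible. Run Algorithm 1 with $N=1$. ∎

### 2.3 Optimal Algorithms with Predictions

**Theorem 3 (Main theorem).** *Let $d\ge1$, $\gamma\ge0$ and $R\ge R_h^*$. The least consistency of an $R$-robust algorithm for OSEP is attained and has the following value.*

***Deterministic algorithms.*** *Let $a$ be the smallest root above $1$ of $a^d(a+\gamma)=R(a-1)$. The value is $\max_{1\le n\le d}c_n$, where*
$$c_d=R-\frac{(1+\gamma)a}{a-1},\qquad c_n=\frac{R\,(1-a^{-n})}{1-(a-1)\big(d-n-\frac{\gamma}{a+\gamma}\big)}\quad(1\le n<d).$$

***Randomized algorithms.*** *Let $\alpha$ be the smallest positive root of $e^{\alpha d}+\gamma e^{\alpha(d-1)}=\alpha R$, and put*
$$\xi(x)=\begin{cases}1+x&x\le0,\\ e^x&x\ge0,\end{cases}\qquad \zeta(x)=\begin{cases}2+x&x\le0,\\ (2-x)e^x&x\ge0.\end{cases}$$
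*The equation $\zeta(x)+\gamma\zeta(x-\alpha)=\alpha R$ has exactly one solution $x\in(\alpha d-1,\alpha d]$. The value is*
$$\frac{\xi(x)+\gamma\,\xi(x-\alpha)}{\alpha}.$$

We first prove a lower bound $C^*$. We then construct a profile that attains it, and finally evaluate it. In this subsection $M$, $M'$ and $\lambda$ are evaluated at $\alpha$. For $h=1$ we have $a=e^\alpha$.

#### Lower Bound on Consistency

Define a positive kernel on $(0,d]$ by
$$p(v)=\frac{e^{\alpha h}}R\sum_j\mu_je^{\alpha j}\,\mathbf 1[v\le j].$$
The function $R\lambda(\beta)-M(\beta)$ is negative on $[0,\alpha)$ and zero at $\alpha$. Its derivative there, $Re^{-\alpha h}-M'$, is therefore nonnegative. Hence
$$\int_0^dp(v)\,dv=\frac{e^{\alpha h}M'}{R}\le1. \tag{6}$$

For any function $F$ on $\mathbb G$, put $G(s)=e^{-\alpha s}F(s)$ and $K(s)=\sum_j\mu_jF(s+j)$. Define the potential
$$J(s)=G(s)-\int_0^dp(v)\,G(s+\bar v)\,dv .$$
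We have $\nabla\int_0^jG(s+\bar v)\,dv=G(s+j)-G(s)$. Together with (2) and (5), this gives
$$\nabla J=e^{-\alpha(s-h)}\Big(\nabla F-\lambda F-\frac{K-MF}{R}\Big)=e^{-\alpha(s-h)}\Big(\nabla F-\frac KR\Big). \tag{7}$$
So the robustness condition (P2) makes $J$ nondecreasing.

For $f>0$ and $s\ge0$ in $\mathbb G$, define
$$G_f(s)=\max_{r\in\mathbb G\cap[0,s]}(f+r)e^{-\alpha r},\qquad \Theta(f)=\frac1f\int_0^dp(v)\,G_f(\bar v)\,dv .$$
Let $f_0=1/(a-1)$ if $h=1$, and $f_0=1/\alpha$ if $h=0$.

Fix $s>0$. The quantity $G_f(s)/f=\max_r(1+r/f)e^{-\alpha r}$ is continuous in $f$ and tends to infinity as $f\downarrow0$. It equals $1$ at $f=f_0$. For $f<f_0$ it exceeds $1$, so its maximum is attained at some $r>0$. It is therefore strictly decreasing on $(0,f_0]$.

By (6), there is a unique $f^*\in(0,f_0]$ with $\Theta(f^*)=1$, and $\Theta(f)\le1$ implies $f\ge f^*$. Set
$$\Phi(s)=e^{\alpha s}G_{f^*}(s),\qquad C^*=\Phi(d)+\gamma\Phi(d-1).$$

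**Lemma 2.** *Every $(C,R,\infty)$-feasible profile has $C\ge C^*$.*

*Proof.* By Lemma 1, $G$ is nondecreasing, so it has a limit $g\ge0$ at $-\infty$. By (6), $J$ tends there to $g(1-\int p)\ge0$. By (7) and (P2), $J(0)\ge0$. With $f=F(0)$, this reads
$$f\ge\int_0^dp(v)\,G(\bar v)\,dv>0 .$$
Condition (P1) gives $F(r)\ge f+r$ for $r\ge0$. As $G$ is nondecreasing, $G\ge G_f$ on the nonnegative grid points. Thus $\Theta(f)\le1$, and so $f\ge f^*$. Consequently $F\ge\Phi$ at those points, and $C\ge K(0)\ge C^*$. ∎

#### A Matching Algorithm

**Lemma 3.** *There is a $(C^*,R,\infty)$-feasible profile.*

*Proof.* We construct $F$ on $\mathbb G$ and take $B=\nabla F$, extended by $B(s)=B(\bar s)$. For $h=0$ we take the left derivative.

*Positive positions.* Let $F=\Phi$ for $s\ge0$, so that $K(0)=C^*$. Let $m$ be the largest maximizer of $(f^*+r)e^{-\alpha r}$ over nonnegative $r\in\mathbb G$. This function of $r$ is log-concave, so
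$$\Phi(s)=\begin{cases}f^*+s&0\le s\le m,\\ (f^*+m)\,e^{\alpha(s-m)}&s\ge m.\end{cases} \tag{8}$$
Comparing $m$ with its neighbours ($h=1$), or differentiating ($h=0$), gives
$$e^{\alpha h}\lambda(f^*+m)\ge1,\qquad\text{and}\qquad \lambda(f^*+m)\le1\ \text{ if }m>0 .$$
Here $\lambda(f^*+m)$ denotes a product.

On the grid, $B=1$ on $(0,m]$ and $B=\lambda F$ beyond $m$. By the first inequality, $B$ is nondecreasing and at least $1$ on $(0,\infty)$. For $s>m$ we have $K=MF=RB$. For $0<s\le m$, the second inequality gives
$$K(s)\le K(m)=R\lambda\cdot(f^*+m)\le R=RB(s).$$

*Nonpositive positions.* We have $J(0)=0$ because $\Theta(f^*)=1$. We extend $G$ so that $J(s)=0$ for all grid points $s\le0$. Start with $G=0$ on the negative grid points and repeatedly apply
$$G(s)\leftarrow\int_0^dp(v)\,G(s+\bar v)\,dv\qquad(s<0),$$
keeping $G=G_{f^*}$ on $s\ge0$. The iterates are nondecreasing, and by (6) they are at most $G_{f^*}(d)$ on $s<0$. By monotone convergence, their limit is a bounded nonnegative solution.

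For $h=1$ this solution is just a backward recurrence. For $h=0$, the equation $J=0$ expresses $G$ on $(-\infty,0]$ as a linear combination of the integrals $\int_s^{s+j}G$, so $G$ is Lipschitz there.

Put $F=e^{\alpha s}G$. Then $F\ge0$ and $F(-\infty)=0$. By (7), $B=K/R\ge0$ at the grid points $s\le0$. For $h=0$ this holds everywhere, since $K$ is continuous. Thus $F$ is nondecreasing on all of $\mathbb G$. It follows that $K$ is nondecreasing, and so $B$ is nondecreasing on $(-\infty,0]$.

Finally, $B(0)=K(0)/R\le K(s)/R\le B(s)$ for positive $s\in\mathbb G$. Hence $B$ is a profile, and it satisfies (P1) and (P2). ∎

#### Evaluating the Frontier

*Proof of Theorem 3.* By Theorem 1 and Lemmas 2 and 3, the optimal consistency is $C^*$ and is attained. It remains to compute $C^*$.

By (2), $e^{-\alpha(s-h)}\nabla F=\nabla G+e^{\alpha h}\lambda G$ for any $F$. Evaluate this at $\bar v$, integrate over $v\in(0,j]$, multiply by $\mu_je^{\alpha j}$ and sum over $j$. Using $R\lambda=M$, we get
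$$M\,J(0)=K(0)-\sum_j\mu_j\int_0^je^{\alpha(j+h-\bar v)}\,\nabla F(\bar v)\,dv. \tag{9}$$

*Deterministic case.* Here $m\ge1$, because $f^*\le f_0$. For $1\le n\le d$, let $\Phi_n$ be given by (8) with $n$ in place of $m$. Let $z_n$ and $J_n$ be its values of $K(0)$ and $J(0)$. We have $\Phi_n\le\Phi$ and $\Phi_n(0)=\Phi(0)$. Hence
$$z_n\le C^*\quad\text{and}\quad J_n\ge0,$$
with equality in both for $n=\min\{m,d\}$.

For $n=d$, all increments in (9) equal $1$, so
$$MJ_d=z_d-\sum_j\mu_j\frac{a(a^j-1)}{a-1}=z_d-c_d .$$
For $n<d$, the increment $\nabla\Phi_n(k)$ equals $1$ for $1\le k\le n$ and $\lambda a^kz_n/M$ for $k>n$. Hence
$$MJ_n=z_n\Big(1-(a-1)\Big(\frac{M'}M-n\Big)\Big)-R(1-a^{-n}).$$
Here $M'/M=d-\gamma/(a+\gamma)$. By (6), $(a-1)M'/M=aM'/R\le1$, so the coefficient of $z_n$ is positive. Therefore $c_n\le z_n\le C^*$ for all $n$, with equality throughout for $n=\min\{m,d\}$.

*Randomized case.* Let $f\in(0,1/\alpha]$. The maximizer of $(f+r)e^{-\alpha r}$ is $m_f=1/\alpha-f$, and
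$$F(s):=e^{\alpha s}G_f(s)=\xi\big(\alpha(s-m_f)\big)/\alpha .$$
Its derivative is $\max\{1,e^{\alpha(s-m_f)}\}$. Integrating separately for $j\le m_f$ and $j>m_f$ gives
$$\alpha F(j)-\alpha\int_0^je^{\alpha(j-v)}F'(v)\,dv=\zeta\big(\alpha(j-m_f)\big)-e^{\alpha j}.$$
Put $x=\alpha(d-m_f)$, which ranges bijectively over $(\alpha d-1,\alpha d]$. By (9),
$$\alpha MJ(0)=\zeta(x)+\gamma\zeta(x-\alpha)-\alpha R.$$
This vanishes exactly when $f=f^*$. For that value, $C^*=(\xi(x)+\gamma\xi(x-\alpha))/\alpha$. ∎

### 2.4 Optimal Dependence on the Prediction Error

Define
$$Q=\sum_j\mu_j\int_0^j\bar v\,dv=\frac{d(d+h)+\gamma(d-1)(d-1+h)}2,\qquad \kappa=(1+\gamma)Q .$$
For $j\in\{d-1,d\}$ we have $jd/4\le j(j+h)/2\le jd$. Hence $w\psi/4\le\kappa\le w\psi$.

**Theorem 4.** *Fix $h\in\{0,1\}$.*

*(a) Every achievable guarantee $(C,R,L)$ satisfies*
$$C\ge\psi+\frac\kappa R+\frac\kappa{C+L}.$$

*(b) For all finite $R,L\ge10w$, the guarantee $(C,R,L)$ is achievable with*
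$$C=\psi+\frac{L-3w}{L-4w}\cdot\frac{\kappa}{R-3w}+\frac{\kappa}{L-4w}.$$

*Consequently, as $R/w$ and $L/w$ tend to infinity, the optimal consistency is $\psi+(1+o(1))\,\kappa\,(1/R+1/L)$, uniformly in $d$ and $\gamma$.*

*Proof.* By Theorem 1 it suffices to consider profiles. Put $K_0(s)=\sum_j\mu_j(s+j)^+$, so that $\int_{-d}^0K_0(\bar s)\,ds=Q$. Every profile satisfies
$$K(0)=(1+\gamma)F(0)+\sum_j\mu_j\int_0^jB(s)\,ds. \tag{10}$$

(a) By (P1), $K\ge K_0$, and in particular $C\ge\psi$. Then (P2) gives $F(0)\ge Q/R$. If $L=\infty$, the claim now follows from (10).

Otherwise, for $s>0$ we have $K(\bar s)\ge K(0)+(1+\gamma)\bar s$. So (P3) gives
$$B(s)\ge1+\frac{(1+\gamma)\bar s-(C-K(0))}{C+L}.$$
Substituting in (10),
$$K(0)+\frac{\psi}{C+L}\big(C-K(0)\big)\ge\psi+\frac\kappa R+\frac\kappa{C+L}.$$
The left side is at most $C$, because $K(0)\le C$ and $\psi\le C+L$.

(b) Put
$$\theta=\frac{1+\gamma}{L-4w},\qquad q=\frac{(1+\theta d)\,\kappa}{R(R-3w)}.$$
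Then $\theta d\le1/6$ and $Rq\le\psi/6$. Define
$$B(s)=\begin{cases}
2^{1-n}q& s\in(-(n+1)d,\,-nd],\ n\ge1,\\
q+(1+\theta d)K_0(\bar s)/R& s\in(-d,0],\\
1+\theta\bar s& s\in(0,d],\\
1+4\theta d& s\in(d,2d],\\
2^{n-1}& s\in(nd,(n+1)d],\ n\ge2 .
\end{cases}$$
Since $B(0)\le4\psi/(3R)<1$ and $1+4\theta d\le2$, this is a profile. We have $F(0)=3dq+(1+\theta d)Q/R$, and so $(1+\gamma)F(0)=Rq$. By (10),
$$K(0)=Rq+\psi+\theta Q=C\le4\psi/3\le L.$$
This proves (P1) and the hypothesis $L\ge C$ of Theorem 1(a).

For grid points $s\le0$, we check (P2) in three ranges.

- If $s\in(-d,0]$, then $K(s)\le(1+\gamma)F(0)+(1+\theta d)K_0(s)=RB(s)$.
- If $s\in(-2d,-d]$, then $K(s)\le(1+\gamma)F(0)=RB(s)$.
- If $s\in(-(n+1)d,-nd]$ with $n\ge2$, then $K(s)\le(1+\gamma)F(-(n-1)d)=4wB(s)$.

For grid points $s>0$, let $\Delta=K(s)-C=\sum_j\mu_j\int_j^{j+s}B$.

- If $s\in(0,d]$, then $\Delta\le(1+\gamma)(1+4\theta d)s=L\theta s=L(B(s)-1)$.
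- If $s\in(d,2d]$, then $\Delta\le2(1+\gamma)s\le4w\le4L\theta d=L(B(s)-1)$.
- If $s\in(nd,(n+1)d]$ with $n\ge2$, then $B(s)\ge2$ and
$$\Delta\le(1+\gamma)\int_0^{(n+2)d}B\le w(4B(s)+2)\le10w(B(s)-1).$$

This proves (P3). In all three cases $\Delta\le6wB(s)$. Hence $K(s)\le(4/3+6)\,wB(s)\le RB(s)$, which completes (P2). ∎

**Corollary 1.** *Let $\epsilon>0$, and require consistency $\psi(1+\epsilon)$.*

*(a) For either kind of algorithm, the optimal robustness lies between $\kappa/(\psi\epsilon)$ and $\kappa/(\psi\epsilon)+10w$.*

*(b) With $\Lambda=(1+\gamma)d\,(10+2/\epsilon)$, a deterministic algorithm achieves*
$$\mathrm{ALG}\le\min\{\Lambda\cdot\mathrm{OPT},\ \psi(1+\epsilon)\,\mathrm{OPT}+\Lambda\eta\}.$$

*(c) Every guarantee $(\psi(1+\epsilon),R,L)$, even of a randomized algorithm, has $R\ge w/(4\epsilon)$ and $L\ge w/(4\epsilon)-\psi(1+\epsilon)$.*

*Proof.* The lower bounds follow from Theorem 4(a) and $\kappa\ge w\psi/4$. For the upper bound in (a), apply Theorem 4(b) with $R=\kappa/(\psi\epsilon)+10w$ and $L$ sufficiently large. For (b), take $R=L=\Lambda$, which gives $C-\psi=2\kappa/(\Lambda-4w)\le\psi\epsilon$. ∎

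**Remark.** Theorem 3 of [8] also gives consistency $2w-\gamma$ with robustness $e^2(2w-\gamma)$. The simple profile $B(s)=2^{\lceil s/d\rceil-1}$ already replaces $e^2$ by $2$, since it has $K(nd)=2^n(2w-\gamma)$ for every integer $n$.

## 3 Applications and Examples

### 3.1 Multi-dimensional Knapsack Cover

Online multi-dimensional knapsack cover reduces to OSEP with $\gamma=0$, preserving competitive ratios [8, Sect. 3.2]. At consistency $d(1+\epsilon)$, the earlier robustness bound is $d(1+\epsilon)\big(1+\frac{1+2/\epsilon}{d}\big)^{2d}$ [8, Corollary 2]. Corollary 1(a) improves it as follows.

**Corollary 2.** *For every $\epsilon>0$, online multi-dimensional knapsack cover has a $d(1+\epsilon)$-consistent deterministic algorithm with robustness $\frac{d+1}{2\epsilon}+10d$, and a $d(1+\epsilon)$-consistent randomized algorithm with robustness $\frac d{2\epsilon}+10d$.*

### 3.2 Small Dimensions

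For $d=1$ and $\gamma=0$, the deterministic value in Theorem 3 is $(R-\sqrt{R^2-4R})/2$. The randomized value is $R-1/\alpha$ for $R\ge2/\ln2$. For smaller $R$ it is $R/(2-x)$, where $\alpha=x+\ln(2-x)$. These agree with the known trade-offs for online bidding [3,6,9].

For $d=2$ and $\gamma=0$, the deterministic frontier is
$$R=\frac{a^3}{a-1},\qquad C=\max\Big\{a(a+1),\ \frac{a^2}{2-a}\Big\},\qquad 1<a\le\frac32 .$$
At consistency $2.2$, the optimal robustness is about $18.53$, while (1) gives more than $38{,}000$. At consistency $4$ it is about $6.76$, against $4e^2\approx29.56$ in [8].

## 4 Conclusion

We have determined the deterministic and randomized Pareto frontiers of online state exploration for all $d$ and $\gamma$. The price of near-optimal consistency is linear in both $d$ and $1/\epsilon$.

These frontiers concern guarantees that hold for all instances and predictions. A particular distance function, or a prediction with very unequal coordinates, may allow better ratios, and finding those is a natural next problem. Another is to determine the three-way trade-off exactly when $R$ or $L$ is comparable to $w$.

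## References

1. Anand, K., Ge, R., Kumar, A., Panigrahi, D.: A regression approach to learning-augmented online algorithms. In: NeurIPS (2021)
2. Angelopoulos, S.: Competitive search in the line and the star with predictions. arXiv:2312.17539
3. Angelopoulos, S., Dürr, C., Jin, S., Kamali, S., Renault, M.: Online computation with untrusted advice. In: ITCS. LIPIcs, vol. 151, pp. 52:1–52:15 (2020)
4. Benomar, Z., Perchet, V.: On tradeoffs in learning-augmented algorithms. In: AISTATS, pp. 802–810 (2025)
5. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica **50**(4), 455–478 (2008)
6. Degryse, M., Zaakour, I., Dürr, C., Angelopoulos, S.: The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106 (2026)
7. Gal, S.: Search Games. Academic Press (1980)
8. Im, S., Moseley, B., Xu, C., Zhang, R.: Online state exploration: competitive worst case and learning-augmented algorithms. In: ECML PKDD. LNAI, vol. 14172, pp. 333–348 (2023)
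9. Lee, C., Lee, D., Lee, J., Shin, Y., Yun, C.: Optimal learning-augmented algorithm for online bidding. arXiv:2605.07349 (2026)
10. López-Ortiz, A., Angelopoulos, S., Hamel, A.M.: Optimal scheduling of contract algorithms for anytime problem-solving. J. Artif. Intell. Res. **51**, 533–554 (2014)
11. Lykouris, T., Vassilvitskii, S.: Competitive caching with machine learned advice. In: ICML (2018)
12. Purohit, M., Svitkina, Z., Kumar, R.: Improving online algorithms via ML predictions. In: NeurIPS (2018)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
14. Zilberstein, S., Charpillet, F., Chassaing, P.: Optimal sequencing of contract algorithms. Ann. Math. Artif. Intell. **39**, 1–18 (2003)
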